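\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}

\title{The Limits of Two-Stage Network Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how many tests a contact network can save in two-stage group testing. In the model of Bertolotti and Jadbabaie, a random seed in a stochastic block model on $N$ nodes infects each neighbor with probability $\alpha$. We allow arbitrary overlapping pools and require a correct answer for every infected set. Let $k$ be the expected number of transmissions, and let $H$ be the leading term of the outbreak's entropy when the communities are known and the edges are hidden. Suppose $k \gg \ln^2 N$ and $H \gg k$. We prove that the optimal expected number of tests using community labels is $(1+o(1))H/(\ln 2)^2$. Our main result is a lower bound for procedures that know every edge of the network. When $\alpha \to 0$, however slowly, they need the same number of tests to first order. For every $\alpha$, they save asymptotically less than a factor of $4.6$, although the edges can reduce the entropy by a factor of order $\ln N$. We give examples in which a factor of order $\ln N$ is saved by a third stage, or by two stages on an expander network with almost no community structure.
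\end{abstract}

\section{Introduction}

A pooled test reports whether a set of samples contains at least one infection. In the procedure of \citet{dorfman}, the population is divided into disjoint groups, each group is tested, and the members of positive groups are retested. Two stages can accomplish more if pools are allowed to overlap. For example, suppose one of $N=1000$ individuals is infected. Disjoint groups of size $n$ use $1000/n+n>63$ tests. If we instead number the individuals from 000 to 999 and form one pool for each value of each digit, 30 pools and one retest suffice.

Contact networks offer a second source of savings. \citet{bj} consider an outbreak from a single seed on a stochastic block model. They prove that forming disjoint groups by community is never worse than forming them at random, and that the advantage grows with the strength of the communities. Their procedure uses disjoint groups, and it uses only the community labels. In this work, we ask how far it can be improved once both restrictions are removed.

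There appears to be a great deal of room. Given the edges, an outbreak is described by naming the seed and a subset of its neighbors. This description can be shorter, by a factor of order $\ln N$, than any description based on the labels. A procedure that knows the edges can also tailor every pool to the network.

We show that two stages cannot collect this saving. Our results concern procedures that, like Dorfman's, are correct for every infected set. For outbreaks much larger than $\ln^2 N$ that infect a vanishing fraction of each community, we determine the optimal cost with community labels, including its leading constant. We then prove that the edges leave this constant unchanged when the transmission probability tends to zero, and improve it by less than a factor of $4.6$ for any transmission probability. Both statements about edges follow from one finite inequality, which holds for every random network with independent edges. We end with two examples showing that the inequality depends on having only two stages and on the network being random.

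The closest result is due to \citet{mt}, who sharpen bounds of \citet{bl}. For independent infections of prevalence $v=N^{-\gamma}$ with $0<\gamma<1/2$, they show that the two-stage optimum is $(1+o(1))Nv\ln(1/v)/(\ln 2)^2$. Our lower bound for community labels adapts their correlation argument. Our upper bound uses repeated random partitions, as in \citet{bk} and \citet{aldridge}, and combines tests of communities with tests of their members, as in \citet{niko}. The main new step is the lower bound for pools that depend on the realized network.

Among other network models, \citet{aco} give adaptive algorithms that use community labels and are order-optimal in some regimes. \citet{nsb} give adaptive small-error algorithms for general priors, with cost controlled by the entropy and the outbreak size. \citet{gls} and \citet{debonis} study infected sets drawn from a known hypergraph, and \citet{silva} and \citet{lcz} design pools from a contact graph. To our knowledge, earlier work does not determine the two-stage optimum in the model of Bertolotti and Jadbabaie, or limit the additional value of its edges to a constant factor.

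\section{Setup}

In this section, we define the procedures to which our bounds apply. An unknown subset $D$ of the $N$ individuals is infected. A pool is any set of individuals, and it tests positive exactly when it meets $D$. A \emph{two-stage procedure} tests a list of pools, chooses and tests a second list based on the outcomes, and then reports $D$. We place no restriction on the sizes or overlaps of pools in either stage.

We require the report to be correct for every set $D$. The epidemic model therefore determines the cost of a procedure, but a missing contact or an outside infection cannot cause a wrong diagnosis. Call an individual \emph{uncleared} if they belong to no negative first-stage pool. Any procedure that retests all uncleared individuals meets our requirement, including Dorfman testing and network grouping. Randomization cannot lower the optimal expected cost, since we can fix the best outcome of the coins.

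For disjoint groups of size $n$ and prevalence $v$, \citet{bj} give the benchmark
\begin{align}
T_{LB}=\frac{N}{n}+\max\big(n,\,1+(N-1)v\big)
\label{tlb}
\end{align}
which is at least $2\sqrt N$ for every $n$. The example in the introduction shows that it does not bound procedures with overlapping pools.

\section{Model}

We use the model of \citet{bj}. The population consists of $N/m$ known communities of size $m$. In the network $G$, pairs are joined independently, with probability $p$ inside a community and $q$ across communities. A uniformly random seed is infected and transmits to each of its neighbors independently with probability $\alpha$. No one else is infected, and the identity of the seed is hidden.

The expected numbers of transmissions inside and outside the seed's community are $k_1=(m-1)p\alpha$ and $k_2=(N-m)q\alpha$. We write $k=k_1+k_2$, which equals $(N-1)v$ in the notation of equation \ref{tlb}. With the convention $0\ln(1/0)=0$, define
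\begin{align}
H=k_1\ln\frac{1}{p\alpha}+k_2\ln\frac{1}{q\alpha}
\label{entropy}
\end{align}
When the edges are hidden, the entropy of $D$ given the seed lies between $H$ and $H+k$ nats. When the edges are known, the entropy of $D$ is at most $\ln N+k\ln(e/\alpha)$ on average over $G$. Indeed, the seed has $k/\alpha$ neighbors on average, and each contributes at most $\alpha\ln(e/\alpha)$.

We compare two optima. The first, $T_C$, is the least expected number of tests for a procedure that knows the communities and the parameters but does not see $G$. The second, $T^*(G)$, is the least expected number of tests conditional on $G$, where the procedure may depend on $G$ in any way. Clearly $\E[T^*(G)]\le T_C$. Limits are taken as $N\to\infty$, and all parameters may vary with $N$.

\begin{assumption}
\label{a1}
The community size $m$ divides $N$, with $1<m<N$. The probabilities satisfy $0\le q\le p\le1$ and $0<\alpha\le1$. The outbreak size satisfies $k/\ln^2N\to\infty$.
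\end{assumption}

\section{Results}

We begin with the procedure that attains our bounds, which we call \emph{layered grouping}. Its first stage tests the groups of several independent partitions of the population at once. Its second stage retests the uncleared individuals. There are two kinds of partition.

A \emph{Dorfman layer} assigns individuals at random to about $k/\ln2$ groups. It clears about half of all healthy individuals. A \emph{network layer} has about $k_2/\ln2$ groups and confines each community to a small block of them. The seed's community then affects only one block, and the layer clears about half of the healthy individuals outside that community. We use enough Dorfman layers to reduce the seed's community to about $k$ uncleared individuals, and finish the rest of the population with the cheaper network layers. Under assumption \ref{a1}, appendix A.1 shows that for every fixed $\delta>0$,
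\begin{align}
T_C\le(1+\delta)\frac{H}{(\ln2)^2}+O_\delta(k)
\label{upper}
\end{align}
Our main result bounds how much any other two-stage procedure can improve on this.

\begin{theorem}
\label{main}
Under assumption \ref{a1}, both $T_C$ and $\E[T^*(G)]$ are $\Theta(k+H)$. Suppose also that $H/k\to\infty$, which holds whenever $p\alpha\to0$.
\begin{enumerate}
\item[(a)] For every $\alpha$, $\;T_C=(1+o(1))\,H/(\ln2)^2$.
\item[(b)] If $\alpha\to0$, then $T^*(G)/T_C\to1$ in $L^1$, and hence in probability.
\item[(c)] For every $\alpha$, $\;\E[T^*(G)]\ge(1-o(1))\,H/(2\ln3)$. In particular, $\E[T^*(G)]\ge T_C/4.6$ for large $N$.
\end{enumerate}
\end{theorem}

Appendix A.4 contains the proof. Part (a) measures the value of community structure. Let $T_0$ be the value of $T_C$ when $q=p$ and $k$ is unchanged, which is Dorfman's setting of independent infections with one seed. Under assumption \ref{a1} and $H/k\to\infty$, we obtain
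\begin{align}
\frac{T_C}{T_0}=1-\frac{k_1}{k}\cdot\frac{\ln\big(N/\max(m,k)\big)}{\ln(N/k)}+o(1)
\label{saving}
\end{align}
The fraction of tests saved is the share of transmissions that stay in the community, multiplied by a factor that rewards small communities. Parts (b) and (c) show that the edges add little to this. In particular, Bertolotti and Jadbabaie observe that network grouping has no advantage when $q=p$. In the regime of part (b), the same is true to first order for every two-stage use of the network.

As an example, let $m=N^{1/2}$ and $k=N^{1/4}$, and suppose 90\% of transmissions stay in the community. Disjoint groups of any common size need at least $2N^{1/2}$ tests. The optimum $T_C$ is about $0.62\,N^{1/4}\ln N$, which is asymptotically 40\% of $T_0$. If $\alpha=1/\ln N$, revealing the edges lowers the entropy from order $k\ln N$ to $O(k\ln\ln N)$. By part (b), it saves a vanishing fraction of the tests.

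The lower bounds in theorem \ref{main} come from an inequality that needs neither communities nor limits. Suppose each pair $\{s,i\}$ is an edge independently with probability $p_{si}=p_{is}$, and run the same epidemic. Summing over ordered pairs, define
\begin{align}
k=\frac1N\sum_{s\ne i}\alpha p_{si},\qquad H=\frac1N\sum_{s\ne i}\alpha p_{si}\ln\frac{1}{\alpha p_{si}}
\label{general}
\end{align}
For the block model, these agree with the definitions in section 3. In the general model, $T_C$ denotes the optimum for procedures that know $\alpha$ and the probabilities $p_{si}$ but do not see $G$.

\begin{theorem}
\label{lower}
Consider any network with independent edges, with $N\ge3$, $0<\alpha\le1$, and $k>0$. Then
\begin{align}
H\le(\ln2)^2\,T_C+k\ln\frac{T_C}{k}
\label{lowerC}
\end{align}
Moreover, $\tau=\E[T^*(G)]$ satisfies $\tau\ge k+1$ and
\begin{align}
H\le c(\alpha)\,\tau+k\ln\frac{\tau}{k}+1,\qquad
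c(\alpha)=\min\left((\ln2)^2+4\alpha\ln\frac3\alpha,\;2\ln3\right)
\label{lowerG}
\end{align}
\end{theorem}

The proof is given in appendix A.3. The correlation argument of \citet{mt} does not give equation \ref{lowerG} by itself. If we condition on $G$, it detects only the $k\ln(1/\alpha)$ nats that come from the transmissions. If we average over $G$, the infections are no longer independent of the pools.

Instead, we show that a cheap procedure would compress the network. For each possible seed, we record how many of its neighbors lie in each pool. This record gives a lower estimate of the probability that each individual stays uncleared. The estimates must be small for most individuals, since few are retested, yet their geometric mean over the seed's true neighbors cannot be too small. The record therefore helps predict the edges. It costs $O(\ln(3/\alpha))$ nats per seed and pool, while a neighborhood contains $1/\alpha$ times as many individuals as an outbreak. As $\alpha\to0$, the cost of the record becomes negligible and the constant $(\ln2)^2$ remains.

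Our last result gives two settings in which the edges do help.

\begin{theorem}
\label{examples}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose assumption \ref{a1} holds and $p\le1/2$. There is a three-stage procedure that knows $G$, is correct for every infected set, and uses $k/\alpha+O(\ln^2N)$ tests in expectation.
\item[(b)] Fix $\lambda>0$ and $0<\alpha\le1$. For infinitely many $N$, there is a $d$-regular network $G$ whose nontrivial adjacency eigenvalues have absolute value at most $\lambda d$, and for which $T^*(G)\le(1+o(1))d$. An Erd\H{o}s--R\'enyi network $G'$ of the same size and expected degree has $\E[T^*(G')]=\Omega(d\ln N)$.
\end{enumerate}
\end{theorem}

The constructions are in appendix A.5. In the example above with $\alpha$ fixed, part (a) shows that three stages need $O(k)$ tests while two stages need $\Theta(k\ln N)$. This gap is absent for independent infections, where two stages are order-optimal in the regime of \citet{mt}. In part (b), the expander mixing lemma implies that a set containing a fraction $x$ of the population keeps at most a fraction $x+\lambda$ of its contacts inside itself. A large saving is therefore possible with almost no community structure, once we leave the block model.

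One gap remains in theorem \ref{main}. When $\alpha$ is fixed and the edges are known, we place the leading constant between $1/(2\ln3)$ and $1/(\ln2)^2$ but do not determine it. We also note that our lower bounds rely on correctness for every infected set. If a small error probability is accepted and $\alpha=1$, the first stage of the procedure in theorem \ref{examples}(a) already identifies the outbreak with $O(\ln^2N)$ tests.

\appendix
\section{Appendix}

\subsection*{A.1 Derivation of layered grouping}

We prove equation \ref{upper}. Let $M=\max(m,k)$, and define
\begin{align}
\Lambda=k\ln\frac Mk+k_2\ln\frac NM
=k_1\ln\frac Mk+k_2\ln\frac Nk
=k\ln\frac Nk-k_1\ln\frac NM
\label{Lambda}
\end{align}
We first compare $\Lambda$ with $H=k_1\ln\frac{m-1}{k_1}+k_2\ln\frac{N-m}{k_2}$, omitting any term whose coefficient is zero. Since $m\le2(m-1)$, $k_1\le m-1$, and $N\le2(N-m)$, we have $M/k\le2(m-1)/k_1$ and $N/k\le2(N-m)/k_2$. Hence $\Lambda\le H+k\ln2$. In the other direction, $H-\Lambda\le k_1\ln(k/k_1)+k_2\ln(k/k_2)\le k\ln2$. Therefore
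\begin{align}
|H-\Lambda|\le k\ln2
\label{compare}
\end{align}

Fix an integer $b\ge8$. Set $\epsilon=1/b$, $z=1/2+2\epsilon$, and $h=\max(k_2,\,k/\ln N)$. By assumption \ref{a1}, $h/\ln N\to\infty$. We consider two cases, according to the number of communities.

\textit{Case 1:} Suppose $N/m>b^2$. Let $K$ be the number of infections outside the seed's community, and let $K_c$ be the number in community $c$. Call the outbreak \emph{typical} if
\begin{align}
|D|\le(1+\epsilon)k,\qquad K\le(1+\epsilon)h,\qquad K_c\le2\epsilon^2h
\label{typical}
\end{align}
where the last condition is required for every community $c$ other than the seed's. Given the seed, $|D|-1$, $K$, and each such $K_c$ are sums of independent Bernoulli variables. Their means are $k$, $k_2\le h$, and $k_2/(N/m-1)\le\epsilon^2h$. By Chernoff bounds and a union bound, the outbreak is atypical with probability at most $(N+2)e^{-\Omega_\epsilon(h)}$, which is at most $1/N$ for large $N$. We now condition on a typical outbreak.

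In a Dorfman layer, each individual independently chooses one of $L=\lceil k/\ln2\rceil$ groups uniformly. The group of a healthy individual is negative with probability
\begin{align}
(1-1/L)^{|D|}\ge2^{-1-\epsilon}-o(1)
\label{dlayer}
\end{align}

A network layer has $b$ blocks, each with $r=\lceil\epsilon h/\ln2\rceil$ groups. Each community independently chooses a uniform block. Each individual then independently chooses a uniform group in their community's block. Consider a healthy individual in a community $c$ other than the seed's, and condition on their block and group. The seed's community chooses a different block with probability $1-\epsilon$. Let $J$ count the infected individuals whose community chooses this block, excluding $c$ and the seed's community. Then $J$ is independent of the choice made by the seed's community, and $\E[J]\le\epsilon K$. By Jensen's inequality, the individual's group is negative with probability at least
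\begin{align}
(1-\epsilon)\,\E\big[(1-1/r)^{K_c+J}\big]
\ge(1-\epsilon)(1-1/r)^{\epsilon h(1+3\epsilon)}
\ge(1-\epsilon)2^{-1-3\epsilon}-o(1)
\label{nlayer}
\end{align}
Since $(1-\epsilon)2^{-3\epsilon}\ge1-(1+3\ln2)\epsilon>1-4\epsilon$, the probabilities in equations \ref{dlayer} and \ref{nlayer} are both at least $1-z$ for large $N$.

We use $w_1$ Dorfman layers and $w_2$ network layers, all independent, where
\begin{align}
w_1=\left\lceil\frac{\ln(M/k)}{\ln(1/z)}\right\rceil,\qquad
w_2=\left\lceil\frac{\ln(N/M)}{\ln(1/z)}\right\rceil
\end{align}
For a typical outbreak, the expected number of healthy uncleared individuals is at most $mz^{w_1}+Nz^{w_1+w_2}\le2k$. Infected individuals add $k+1$ retests in expectation, and atypical outbreaks add at most one. The second stage therefore uses at most $3k+2$ tests in expectation. As $h\ln(N/M)\le k_2\ln(N/M)+k$, the number of first-stage tests is
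\begin{align}
w_1L+w_2br\le(1+o(1))\frac{\Lambda}{\ln2\cdot\ln(1/z)}+O_b(k)
\label{firststage}
\end{align}

\textit{Case 2:} Suppose $N/m\le b^2$. We use $\lceil\ln(N/k)/\ln(1/z)\rceil$ Dorfman layers and no network layers. Only the first condition in equation \ref{typical} is needed, and the same argument bounds the expected second stage by $3k+2$. By equation \ref{Lambda}, $k\ln(N/k)\le\Lambda+2k\ln b$. The first stage is thus again bounded by the right side of equation \ref{firststage}.

\textit{Final step:} As $b\to\infty$, we have $\ln(1/z)\to\ln2$. Given $\delta>0$, choose $b$ large, apply equation \ref{compare}, and fix the best realization of the layers. We obtain a procedure that does not depend on $G$, has at most $(1+\delta)H/(\ln2)^2+O_\delta(k)$ first-stage tests, and has at most $3k+2$ second-stage tests in expectation. \qed

\subsection*{A.2 Tools for the lower bound}

We use the inequality of \citet{harris}: if $A_1,\dots,A_j$ are increasing events in independent Bernoulli variables, then $\Prob(A_1\cap\dots\cap A_j)\ge\Prob(A_1)\cdots\Prob(A_j)$. We also use
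\begin{align}
x\ln\frac{1}{1-e^{-x}}\le(\ln2)^2\qquad\text{for all }x>0
\label{scalar}
\end{align}
To check this, set $y=e^{-x}$. The left side becomes $\ln y\,\ln(1-y)$, which is symmetric about $y=1/2$. Its derivative has the sign of $(1-y)\ln(1-y)-y\ln y$. This function is concave on $[0,1/2]$ and vanishes at both ends, so the maximum is at $y=1/2$.

The first lemma is a form of the known fact that an error-free second stage must isolate each undetermined individual \citep[see][]{mt}.

\begin{lemma}
\label{uncleared}
Let $U$ be the set of uncleared individuals in a run of a two-stage procedure. The run uses at least $|U|$ tests in total.
\end{lemma}

\begin{proof}
Since $D\subseteq U$ and $U$ misses every negative pool, the infected sets $D$ and $U$ give the same first-stage outcomes. They therefore lead to the same second-stage pools. Fix $i\in U$. If no pool in either stage met $U$ in exactly $\{i\}$, then $U$ and $U\setminus\{i\}$ would give the same outcomes in both stages. This contradicts correctness. So each $i\in U$ has such a pool, and these pools are distinct.
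\end{proof}

The second lemma limits how well a short record can predict a random network. Its proof is a weighted union bound of the kind used in minimum description length estimation \citep{bc}. We write $s\sim i$ when $s$ and $i$ are adjacent. Sums over $s\sim i$ and $s\ne i$ run over ordered pairs.

\begin{lemma}
\label{predict}
Let $G$ have independent edges with probabilities $p_{si}$. Let $\mu$ be a fixed probability distribution on a countable set of records, and let each record $\omega$ determine numbers $u_{si}(\omega)\in[0,1]$. Let $W$ be a random record with finitely many values, which may depend on $G$ in any way. Suppose that, almost surely, $\mu(W)>0$ and $u_{si}(W)>0$ whenever $s\sim i$. Then for every $\theta>0$,
\begin{align}
\E\sum_{s\sim i}\ln\frac{\theta u_{si}(W)}{p_{si}}
\le\E\sum_{s\ne i}\big(\theta u_{si}(W)-p_{si}\big)+2\,\E\ln\frac1{\mu(W)}
\label{predicteq}
\end{align}
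\end{lemma}

\begin{proof}
For a fixed record $\omega$, write $u_{si}=u_{si}(\omega)$ and define
\begin{align}
Z_\omega=\exp\bigg(-\frac12\sum_{s\ne i}(\theta u_{si}-p_{si})\bigg)
\prod_{\{s,i\}\text{ an edge of }G}\frac{\theta\sqrt{u_{si}u_{is}}}{p_{si}}
\end{align}
The unordered pairs contribute independent factors to the product, with a non-edge contributing one. The factor of $\{s,i\}$ has mean at most
\begin{align}
1-p_{si}+\theta\sqrt{u_{si}u_{is}}\le\exp\left(\frac{\theta(u_{si}+u_{is})}{2}-p_{si}\right)
\end{align}
Hence $\E[Z_\omega]\le1$. Since $\mu(W)Z_W\le\sum_\omega\mu(\omega)Z_\omega$, we have $\E[\mu(W)Z_W]\le1$. Jensen's inequality gives $\E\ln Z_W\le\E\ln(1/\mu(W))$. Multiplying by two yields equation \ref{predicteq}.
\end{proof}

\subsection*{A.3 Proof of theorem \ref{lower}}

Since $D\subseteq U$, lemma \ref{uncleared} gives $\tau\ge\E|D|=k+1$. We prove equation \ref{lowerC} and then treat the two values in the definition of $c(\alpha)$.

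\paragraph{Hidden edges} Fix a procedure attaining $T_C$, with first-stage pools $S_1,\dots,S_t$. Then $t\le T_C$, and $\E|U|\le T_C$ by lemma \ref{uncleared}. Given that the seed is $s$, the other individuals are infected independently with probabilities $a_{si}=\alpha p_{si}$. Define
\begin{align}
x_{sj}=\sum_{i\in S_j\setminus\{s\}}a_{si},\qquad
u_{si}=\prod_{j:\,i\in S_j}(1-e^{-x_{sj}})
\end{align}
Pool $S_j$ is positive with probability at least $1-e^{-x_{sj}}$, and this event is increasing. By Harris's inequality, $u_{si}\le\Prob(i\in U\mid s)$, so $\frac1N\sum_{s\ne i}u_{si}\le T_C$. In the following sums, we omit terms with $a_{si}=0$ or $x_{sj}=0$. For each $s$, equation \ref{scalar} gives
\begin{align}
\sum_{i:\,i\ne s}a_{si}\ln\frac1{u_{si}}=\sum_{j}x_{sj}\ln\frac{1}{1-e^{-x_{sj}}}\le(\ln2)^2\,t
\end{align}
The weights $a_{si}/(Nk)$ sum to one. Applying Jensen's inequality with these weights yields
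\begin{align}
H-(\ln2)^2\,T_C\le\frac1N\sum_{s\ne i}a_{si}\ln\frac{u_{si}}{a_{si}}\le k\ln\frac{T_C}{k}
\end{align}
which proves equation \ref{lowerC}.

\paragraph{Known edges, first constant} For each network $G$, fix a deterministic procedure attaining $T^*(G)$, with first-stage pools $S_1,\dots,S_t$. Both $t$ and the pools now depend on $G$. We have $t\le T^*(G)\le N$, because individual testing is available. Also $\E[t]\le\tau$, and $\E|U|\le\tau$ by lemma \ref{uncleared}.

\textit{Step 1: The record.} Let $\beta=(1-\alpha)e^\alpha$. Then $\beta\ge0$ and
\begin{align}
1-\beta=\int_0^\alpha xe^x\,dx\ge\frac{\alpha^2}{2}
\label{beta}
\end{align}
Let $n_{sj}$ be the number of neighbors of $s$ in $S_j$, and use the convention $0^0=1$. The record $W$ is an $N\times t$ array whose entries are independent given $G$. If $s\in S_j$, entry $(s,j)$ is the symbol \textsf{in}. Otherwise, it is the number $n_{sj}$ with probability $\beta^{n_{sj}}$ and the symbol \textsf{blank} with the remaining probability. Erasing large counts in this way keeps the record short however large the degrees are.

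For any array with entries in $\{\textsf{in},\textsf{blank},0,1,2,\dots\}$, set $y_{sj}=e^{-\alpha n}$ if entry $(s,j)$ is a number $n$, and $y_{sj}=0$ otherwise. Define
\begin{align}
u_{si}=\prod_{j:\text{ entry }(i,j)\text{ is }\textsf{in}}(1-y_{sj})
\end{align}
These numbers depend only on the array. From here on, they are evaluated at $W$, so the product runs over the pools containing $i$.

\textit{Step 2: The $u_{si}$ are small in total.} If $s\notin S_j$, then
\begin{align}
\E[y_{sj}\mid G]=\beta^{n_{sj}}e^{-\alpha n_{sj}}=(1-\alpha)^{n_{sj}}
=\Prob(S_j\text{ is negative}\mid G,\text{ seed }s)
\end{align}
If $s\in S_j$, the first and last expressions are both zero. By independence of the entries, followed by Harris's inequality for the transmissions,
\begin{align}
\E[u_{si}\mid G]=\prod_{j:\,i\in S_j}\Prob(S_j\text{ is positive}\mid G,\text{ seed }s)
\le\Prob(i\in U\mid G,\text{ seed }s)
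\end{align}
Summing over $i$ and averaging over $s$ and $G$ gives
\begin{align}
\frac1N\,\E\sum_{s\ne i}u_{si}\le\tau
\label{small}
\end{align}

\textit{Step 3: The $u_{si}$ are large on edges.} If $s\sim i$ and $i\in S_j$, then $n_{sj}\ge1$ and so $y_{sj}<1$. Hence $u_{si}>0$ on every edge. Now fix $s$ and sum $\ln(1/u_{si})$ over the neighbors $i$ of $s$. Pool $j$ contributes nothing unless entry $(s,j)$ is a number $n\ge1$. In that case, it contains exactly $n$ neighbors of $s$ and contributes $n\ln\frac{1}{1-e^{-\alpha n}}$. By equation \ref{scalar}, this is at most $(\ln2)^2/\alpha$. Therefore
\begin{align}
\frac\alpha N\,\E\sum_{s\sim i}\ln\frac1{u_{si}}\le(\ln2)^2\,\tau
\label{large}
\end{align}

\textit{Step 4: The record is short.} Define $\mu$ by choosing the number of columns uniformly from $\{0,\dots,N\}$ and then drawing the entries independently from the distribution
\begin{align}
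\nu(\textsf{in})=\nu(\textsf{blank})=\frac13,\qquad
\nu(n)=\frac{(1-\beta)\beta^n}{3}\quad(n=0,1,2,\dots)
\end{align}
This distribution does not depend on $G$. A number $n$ can appear in $W$ only if $\beta^n>0$, so $\mu(W)>0$. Given $G$, the expected value of $\ln(1/\nu)$ at entry $(s,j)$ is at most
\begin{align}
\ln3+\beta^{n_{sj}}\ln\frac1{1-\beta}+\beta^{n_{sj}}\ln\frac1{\beta^{n_{sj}}}
\le\ln\frac{6}{\alpha^2}+\frac1e\le2\ln\frac3\alpha
\end{align}
Here we used equation \ref{beta}, the bound $x\ln(1/x)\le1/e$, and $6e^{1/e}<9$. Summing over the entries gives
\begin{align}
\E\ln\frac1{\mu(W)}\le\ln(N+1)+2N\tau\ln\frac3\alpha
\label{short}
\end{align}

\textit{Final step:} Apply lemma \ref{predict} with $\theta=k/(\alpha\tau)$, and multiply both sides by $\alpha/N$. Each term on the left splits as
\begin{align}
\ln\frac{\theta u_{si}}{p_{si}}=\ln\frac{1}{\alpha p_{si}}-\ln\frac\tau k-\ln\frac1{u_{si}}
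\end{align}
By equations \ref{general} and \ref{large}, the left side is at least $H-k\ln(\tau/k)-(\ln2)^2\tau$. By equation \ref{small}, the first term on the right is at most $(k/\tau)\tau-k=0$. Equation \ref{short} bounds the second term, and we obtain
\begin{align}
H-k\ln\frac\tau k-(\ln2)^2\,\tau\le\frac{2\alpha\ln(N+1)}{N}+4\alpha\tau\ln\frac3\alpha
\end{align}
Since $2\ln(N+1)\le N$ for $N\ge3$, this proves equation \ref{lowerG} with the first constant.

\paragraph{Known edges, second constant} First suppose $\alpha=1$, so that $\beta=0$. Every entry of $W$ is then \textsf{in}, \textsf{blank}, or $0$, and each has probability $1/3$ under $\nu$. Equation \ref{short} holds with right side $\ln(N+1)+N\tau\ln3$. Also, $u_{si}=1$ on every edge, so the left side of equation \ref{large} is zero. The final step above now gives
\begin{align}
H\le(2\ln3)\,\tau+k\ln\frac\tau k+1
\label{alphaone}
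\end{align}
In this case the proof counts ways to cover most non-edges by rectangles. Rectangle covers of random matrices are studied by \citet{pt}.

For general $\alpha$, retain each edge of $G$ independently with probability $\alpha$ to form a network $\widetilde G$. Infecting a uniform seed and all of its neighbors in $\widetilde G$ produces the correct joint law of $G$ and $D$. The network $\widetilde G$ has independent edges with probabilities $\alpha p_{si}$. With transmission probability one, it has the same $k$ and $H$ as the original model. Let $\widetilde\tau$ be its expected optimal cost.

Given $G$ and $\widetilde G$, the seed is still uniform. The procedure chosen for $G$ therefore costs at least as much as the optimal procedure for $\widetilde G$, and $\tau\ge\widetilde\tau$. Equation \ref{alphaone} holds for $\widetilde\tau$, and its right side is increasing in $\tau$. It thus holds for every $\alpha$. \qed

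\subsection*{A.4 Proof of theorem \ref{main}}

\paragraph{Order of growth} Let $\tau=\E[T^*(G)]$. Equation \ref{upper} gives $\tau\le T_C=O(k+H)$. Since $k\ln(\tau/k)\le\tau/e$, theorem \ref{lower} gives $H\le(2\ln3+1/e)\tau+1$. Together with $\tau\ge k+1$, this shows $\tau=\Omega(k+H)$.

\paragraph{Leading constants} Suppose $H/k\to\infty$. Then $k\le\tau\le T_C=O(H)$, so $k\ln(\tau/k)$ and $k\ln(T_C/k)$ are both $o(H)$. Theorem \ref{lower} becomes
\begin{align}
T_C\ge(1-o(1))\frac{H}{(\ln2)^2},\qquad\tau\ge(1-o(1))\frac{H}{c(\alpha)}
\label{asymp}
\end{align}
The first inequality and equation \ref{upper} prove part (a). The second proves part (c), since $c(\alpha)\le2\ln3$ and $2\ln3/(\ln2)^2<4.58$.

For part (b), let $A=H/(\ln2)^2$ and $(x)^+=\max(x,0)$. The procedure of appendix A.1 can be run on every network. Its first stage is fixed, and its second stage has mean at most $3k+2$. Hence $\E[(T^*(G)-A)^+]\le\delta A+O_\delta(k)$ for every $\delta>0$, so this expectation is $o(A)$. If $\alpha\to0$, then $c(\alpha)\to(\ln2)^2$, and equation \ref{asymp} gives $A-\tau\le o(A)$. Therefore
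\begin{align}
\E\,|T^*(G)-A|=2\,\E[(T^*(G)-A)^+]+A-\tau=o(A)
\end{align}
Since $T_C=(1+o(1))A$, part (b) follows. \qed

\paragraph{Value of the communities} To derive equation \ref{saving}, note that equations \ref{Lambda} and \ref{compare} give $H=k\ln(N/k)-k_1\ln(N/M)+O(k)$. In particular, $H/k\to\infty$ forces $N/k\to\infty$. When $q=p$, equation \ref{entropy} equals $k\ln((N-1)/k)$. Part (a) therefore applies to both models, and taking the ratio yields equation \ref{saving}.

\subsection*{A.5 Proof of theorem \ref{examples}}

The closed neighborhood of a node consists of the node and its neighbors.

\paragraph{Three stages} The first stage finds a small sample of infected individuals, using the singleton test of \citet{saffron}. Give the individuals distinct binary names of length $\lceil\log_2N\rceil$. In one trial, form a set $S$ by including each individual independently with probability $1/k$. For each position in the name, test the members of $S$ with digit 0 as one pool and those with digit 1 as another. Exactly one pool is positive at every position if and only if $|S\cap D|=1$. In that case, the outcomes spell the name of the infected member.

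Let $\ell=\lceil2\log_2N\rceil+2$, and run $400\ell$ independent trials in parallel. This uses $O(\ln^2N)$ tests. Let $F$ be the set of individuals found. By assumption \ref{a1} and a Chernoff bound, $k/2\le|D|\le2k$ except with probability $O(1/N)$. Condition on such a set $D$, and examine the trials in order. For large $N$ we have $\ell\le k/4$. As long as fewer than $\ell$ individuals have been found, the next trial finds a new one with probability at least
\begin{align}
\frac k4\cdot\frac1k\left(1-\frac1k\right)^{2k}\ge\frac1{40}
\end{align}
Thus $|F|<\ell$ with probability at most $\Prob(\mathrm{Bin}(400\ell,1/40)<\ell)\le e^{-4\ell}\le1/N$.

Given the seed $s$ and the set $F$, the edges not incident to $s$ are still independent, each with probability at most $1/2$. When $|F|\ge\ell$, the closed neighborhood of a given node other than $s$ contains $F$ with probability at most $2^{-(\ell-2)}\le N^{-2}$. So, except with probability $O(1/N)$, the seed is the only node whose closed neighborhood contains $F$.

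In the second stage, choose a node whose closed neighborhood contains $F$, or an arbitrary node if there is none. Test the members of its closed neighborhood individually, and test everyone else in one pool. If that pool is positive, test its members individually in the third stage. This procedure is correct for every $D$. When the chosen node is the seed, the last two stages use $\deg(s)+2$ tests. They never use more than $N+1$. Since $\E[\deg(s)]=k/\alpha$, part (a) follows.

\paragraph{Expander networks} Fix an even integer $g\ge\max(4,2/\lambda)$. Split an alphabet of $g$ symbols into pairs, and write $\bar x$ for the partner of $x$. The nodes are the $N=g^r$ words of length $r$. Two distinct words $s$ and $i$ are adjacent if $i_j\ne\overline{s_j}$ at every position $j$. This relation is symmetric, and the network is regular of degree $d=(g-1)^r-1$.

Let $J$ be the $g\times g$ all-ones matrix, and let $P$ be the permutation matrix of the pairing. The adjacency matrix is $(J-P)^{\otimes r}-I$. The matrix $J-P$ has eigenvalue $g-1$ on constant vectors and eigenvalues $\pm1$ on their orthogonal complement. Every nontrivial adjacency eigenvalue therefore has absolute value at most $(g-1)^{r-1}+1$. For large $r$, this is at most $2d/g\le\lambda d$.

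In the first stage, test the $gr$ pools $\{i:i_j=x\}$, one for each position $j$ and symbol $x$. Then retest the uncleared individuals. If the seed is $s$, each pool $\{i:i_j=\overline{s_j}\}$ misses its closed neighborhood and is negative. These $r$ pools cover everyone outside the closed neighborhood. Hence $T^*(G)\le gr+d+1=(1+o(1))d$.

The Erd\H{o}s--R\'enyi network with edge probability $d/(N-1)$ has $k=\alpha d$. Since $(N-1)/d\ge N/(d+1)$, it satisfies
\begin{align}
H\ge\alpha d\ln\frac{N-1}{d}\ge\alpha d\,r\ln\frac{g}{g-1}=\Omega(d\ln N)
\end{align}
As in appendix A.4, theorem \ref{lower} gives $\E[T^*(G')]\ge(H-1)/(2\ln3+1/e)$, which proves part (b). \qed

\end{document}
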